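# The Sum Rate of Unbiased Model Aggregation for Arbitrary Gradient Distributions: A Stable Test Channel Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tao, Wang and Xu modeled gradient aggregation as a CEO problem with an unbiased estimator and solved it for Gaussian gradients in Gaussian noise. We ask whether unbiasedness makes the problem tractable without the Gaussian assumption, and show that it does, up to universal constants. Let the global gradient and the independent noises of the $K$ workers have arbitrary square-integrable distributions in any dimension. Let $R_V$ be the ordinary rate-distortion function of the vector that stacks the global gradient and the weighted noises. The minimum sum rate at excess distortion $\Delta$ lies between $1/25$ and $8$ times $\big(\int_0^1\sqrt{R_V(u^2\Delta)}\,du\big)^2$. The lower bound holds for fully interactive protocols, and interaction never saves more than a factor of $48$. The upper bound uses one message per worker and one family of test channels for all distributions, namely Gaussian channels whose signal-to-noise ratios are independent $1/2$-stable random variables. The resulting codes are exactly unbiased for every input.

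## I. Introduction

In each round of distributed learning, $K$ workers send compressed stochastic gradients to a server. Standard convergence guarantees require the aggregate to be unbiased and depend on its variance. Zhang, Tao, Wang and Xu [1] therefore added an unbiasedness constraint to the quadratic Gaussian CEO problem [2]–[4]. For a scalar global gradient of variance $\sigma_X^2$ and identical workers with noise variance $\sigma_N^2$, they obtained the sum rate

$$\frac K2\log\Big(1+\frac{\sigma_N^2}{KD-\sigma_N^2}\Big)+\frac12\log\Big(1+\frac{\sigma_X^2}{D}\Big)\tag{1}$$

at distortion $D$. They also treated vectors with independent Gaussian coordinates. This model excludes sparsity, heavy tails and nonlinear dependence between coordinates.

Much less is known about the quadratic CEO problem for other distributions. Eswaran and Gastpar [5] bound the sum rate of a scalar source in Gaussian noise, with a gap that depends on the entropy power of the source. The works [6], [7] determine orders of decay as the number of agents tends to infinity. The literature on unbiased gradient compression and mean estimation mostly treats worst-case inputs under norm or distance constraints [8]–[12]. Jiang, Gao and Cai [13] find the exact optimum for a general distribution, but for one encoder, one scalar and one bit. We know of no characterization of the sum rate that is uniform over the distributions, the dimension and the number of workers.

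In [1], unbiasedness is an extra requirement placed on a solved problem. This suggests a different question: *does the requirement make the unsolved, non-Gaussian problem easier?* Our answer consists of the following contributions.

- *Sum-rate formula:* For arbitrary distributions, we determine the sum rate up to universal constants from a single point-to-point rate-distortion function. That function does not determine the classical CEO sum rate up to any constant.
- *Stable test channel:* Each worker uses a Gaussian test channel with its own Lévy-distributed signal-to-noise ratio (SNR). Independence of the SNRs makes the errors of the workers orthogonal. Stability of the Lévy law ensures that the global gradient is paid for only once. We also show how to bin without introducing bias.
- *Interactive converse:* Arbitrarily many rounds of interaction save at most a constant factor, whatever the distributions.

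Several of our tools are borrowed. The rate-distortion integral was introduced by Liu [14] for suprema of Gaussian processes, and Zadik [15] related it to estimation in Gaussian noise. The coupling inequality in our converse is due to Khribch and Chérief-Abdellatif [16], who also use posterior-mean increments across SNRs. Debiasing by a randomly truncated telescoping sum goes back to McLeish [17] and Rhee and Glynn [18], and was applied to gradient compressors in [19]. For one worker, our theorem is a fairly direct combination of these ideas. The main task here is to handle separately encoded, correlated gradients with no loss that grows with $K$.

Section II collects preliminaries and Section III defines the problem. Section IV states the results, Section V applies them to communication cost, and Section VI concludes. The proofs are in the appendices.

## II. Basics of Estimation in Gaussian Noise

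Logarithms are natural, and $\asymp$ denotes equality up to universal constant factors. For a square-integrable random vector $A$, define

$$R_A(\delta)=\inf\{I(A;\hat A):\mathbb E\|A-\hat A\|^2\le\delta\},\qquad J_A(r)=\int_0^r\sqrt{R_A(u^2)}\,du .$$

The integral is finite because $R_A(\delta)=O(\log(1/\delta))$ as $\delta\to0$. Write $\operatorname{mmse}(A|U)=\mathbb E\|A-\mathbb E[A|U]\|^2$. With $G$ an independent standard Gaussian vector, let

$$I_A(t)=I(A;\sqrt tA+G),\qquad m_A(t)=\operatorname{mmse}(A|\sqrt tA+G).$$

Both functions are additive over independent blocks of $A$. The function $m_A$ is nonincreasing and tends to zero, and $R_A(m_A(t))\le I_A(t)$. The I-MMSE identity [20] gives

$$I_A(t)=\frac12\int_0^t m_A(t')\,dt'\ \ge\ \frac t2\,m_A(t).\tag{2}$$

Applying the identity conditionally on any variable $U$, and using the chain rule, gives

$$I_A(t)\le I(A;U)+\frac t2\operatorname{mmse}(A|U),\qquad\text{hence}\qquad I_A(t)\le R_A(\delta)+\frac{t\delta}2.\tag{3}$$

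Finally, a distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard Gaussian. Thus, for any $U$ jointly distributed with $G$,

$$\mathbb E\big\|\mathbb E[G|U]\big\|^2\le 2I(G;U).\tag{4}$$

## III. Problem Formulation

### A. Gradient Model

Let $X,N_1,\dots,N_K$ be independent square-integrable vectors in $\mathbb R^L$ with $\mathbb EN_k=0$. Worker $k\in\mathcal K=\{1,\dots,K\}$ observes $Y_k=X+N_k$. We thus keep the independence assumption of [1] and drop its Gaussian assumption.

Fix aggregation weights $a_k>0$ with $\sum_ka_k=1$, such as the relative batch sizes. Define

$$V=(V_0,V_1,\dots,V_K)=(X,a_1N_1,\dots,a_KN_K),\qquad S=\sum_{k=1}^Ka_kY_k=\sum_{j=0}^KV_j .$$

The uncompressed aggregate $S$ has distortion $D_0=\sum_ka_k^2\,\mathbb E\|N_k\|^2$.

### B. Codes and Protocols

The workers observe $n$ i.i.d. copies of the model. All parties share a random variable $W$ that is independent of the gradients. Private randomness may be included in $W$.

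In a *code*, worker $k$ sends one binary string determined by $(Y_k^n,W)$, from a set that is prefix-free given $W$. In a *protocol*, the workers write bits on a public board. The board and $W$ determine who writes next and when to stop. Each bit is a function of the board, $W$ and the writer's observation. Protocols include codes, and they include free feedback from the server.

In both cases the server computes $\hat X^n$ from the transcript $C$ and $W$. The sum rate $R$ is $(\log2)/n$ times the expected number of bits, so that $H(C|W)\le nR$. We require

$$\mathbb E\big[\hat X^n\,\big|\,Y_1^n=y_1,\dots,Y_K^n=y_K\big]=\sum_ka_ky_k\quad\text{for all }y_1,\dots,y_K.\tag{5}$$

Under (5), the distortion splits as

$$\tfrac1n\mathbb E\|\hat X^n-X^n\|^2=D_0+\tfrac1n\mathbb E\|\hat X^n-S^n\|^2 .$$

We call the last term the *excess distortion*. A pair $(R,\Delta)$ is achievable if, for every $\varepsilon>0$, some scheme satisfying (5) has sum rate at most $R+\varepsilon$ and excess distortion at most $\Delta+\varepsilon$. Let $R_{\rm sum}(\Delta)$ and $R_{\rm int}(\Delta)$ be the least achievable rates for codes and for protocols.

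**Remark 1.** The constraint used in [1] is

$$\mathbb E[\hat X^n|X^n=x]=x\quad\text{for all }x\in\mathbb R^{nL},\tag{6}$$

which is implied by (5). For identical workers with equal weights, (5) amounts to requiring (6) for every common zero-mean law of the noise blocks. Indeed, a random relabeling of the workers preserves rate and distortion and makes the left side of (5) symmetric. The sample mean is the only symmetric statistic that is unbiased for the mean under all finitely supported laws [21]. For identical Gaussian noises, Corollary 2 shows that (6) alone suffices for our formula.

**Remark 2.** A deterministic code with finitely many messages has bounded output, so it cannot satisfy (5) or (6). This is why we allow shared randomness and variable lengths. The achievability proof in [1] verifies unbiasedness for the test channel. Lemma 4 below turns such a test channel into an exactly unbiased code.

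## IV. Sum-Rate Results

### A. General Workers

Define

$$\Phi(\Delta)=\frac{J_V(\sqrt\Delta)^2}{\Delta}=\Big(\int_0^1\sqrt{R_V(u^2\Delta)}\,du\Big)^2 .$$

**Theorem 1.** *For all $K$, $L$, weights and distributions as in Section III, and all $\Delta>0$,*

$$\frac1{25}\,\Phi(\Delta)\le R_{\rm int}(\Delta)\le R_{\rm sum}(\Delta)\le 8\,\Phi(\Delta).\tag{7}$$

*Moreover, $R_{\rm sum}(\Delta)\le48\,R_{\rm int}(\Delta)$.*

*Proof.* The full proof is in Appendices A and B; here is an outline. For achievability, worker $k$ uses the test channel

$$U_k=\Big(T_k,\ Y_k+\frac{G_k}{\sqrt{T_k}}\Big),\qquad T_k=\frac{\pi a_k^2s^2}{2g_k^2}.\tag{8}$$

Here $g_k\in\mathbb R$ and $G_k\in\mathbb R^L$ are independent standard Gaussians, and $s>0$ sets the operating point. A nonlinear unbiased decoder attains an excess distortion of at most the sum rate divided by $s^2$. The total SNR $\sum_kT_k$ at which $X$ is observed has a law that depends neither on $K$ nor on the weights.

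For the converse, we couple each $V_j$ with a Gaussian vector. Unbiasedness forces the output to retain its full correlation with the sum of these vectors. Each transmitted bit changes the posterior mean for only one worker, and this bounds the correlation in terms of the rate without a factor of $K$. ∎

**Remark 3.** Apart from the scalar $s$, the test channel (8) does not depend on the distributions. The codebooks and the decoder do. Since (5) holds for every input, a wrong model can increase the rate and the variance but cannot create bias.

**Remark 4.** Without unbiasedness, $R_V$ does not determine the sum rate up to any constant. Let $L=2$, let $X$ be standard normal along the first axis, and let each noise be a one-dimensional Gaussian of variance $\sigma^2<K$. Placing all the noises on the second axis, or all on the first, gives the same $R_V$. At distortion $1/2$, the classical sum rate is $\frac12\log2$ in the former case. In the latter case it is $\frac12\log2-\frac K2\log(1-\sigma^2/K)\ge\sigma^2/2$ by [3], [4].

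**Remark 5.** Interaction does not reduce the sum rate of the quadratic Gaussian CEO problem [22]. In minimax estimation of structured means, where bias is allowed, it can save a factor polynomial in the dimension [23]. Theorem 1 shows that no structure in the gradient or the noise produces such a gap in unbiased aggregation.

**Remark 6.** The converse holds for every $n$. There is also a counterpart of the upper bound for $n=1$. Let the workers speak once each, in turn. Worker $k$ simulates (8) by Lemma 3 conditionally on $U_1,\dots,U_{k-1}$, and writes its index $\iota$ with the Elias gamma code, using at most $2\log\iota+\log2$ nats. By Appendix A, this costs at most $16\Phi(\Delta)+5K$ nats in expectation and has excess distortion at most $\Delta+\varepsilon$.

### B. Homogeneous Workers

Suppose that all $N_k$ have the law of $N$ and that $a_k=1/K$. The formula then separates into a noise term and a global-gradient term, as (1) does.

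**Corollary 1.** *Let*

$$\Psi(\Delta)=\frac{J_N(\sqrt{K\Delta})^2+J_X(\sqrt\Delta)^2}{\Delta}.$$

*Then $\Psi(\Delta)/50\le R_{\rm int}(\Delta)\le R_{\rm sum}(\Delta)\le32\,\Psi(\Delta)$.*

**Corollary 2.** *Suppose in addition that $N$ is Gaussian with any nonsingular covariance, while $X$ remains arbitrary. Then (7) and Corollary 1 also hold when (5) is replaced by (6), at total distortion $D_0+\Delta$.*

*Proof.* See Appendix C for both corollaries. ∎

## V. Communication Cost Analysis

This section assumes homogeneous workers.

### A. Dependence on the Distribution

The covariances alone can misjudge the cost by a factor of order $L/\log L$. Let $X$ and $N$ be uniform on the $2L$ signed coordinate vectors. Both rate-distortion functions are at most $\log 2L$ and vanish for $\delta\ge1$. Corollary 1 therefore gives

$$R_{\rm sum}(\Delta)\le\frac{64\log 2L}{\Delta}.$$

The Gaussian model with the same covariances has $J_X(1)^2=\pi L/4$. By Theorem 1, its sum rate is at least $\pi L/(100\Delta)$ for $\Delta\ge1$.

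### B. Gain from Correlation

Let $R_{\rm in}(\Delta)$ be the sum rate when each worker independently uses an optimal single-worker unbiased code with excess distortion $K\Delta$, and the server averages the results. Applying Corollary 1 with one worker and with $K$ workers gives

$$\frac{R_{\rm in}(\Delta)}{R_{\rm sum}(\Delta)}\asymp\frac{J_N(\sqrt{K\Delta})^2+J_X(\sqrt{K\Delta})^2}{J_N(\sqrt{K\Delta})^2+J_X(\sqrt{\Delta})^2}.$$

The gain studied in [1] thus comes from the part of the integral $J_X$ between the scales $\sqrt\Delta$ and $\sqrt{K\Delta}$. For every distribution, it is bounded by a universal constant once $\Delta\ge\mathbb E\|X-\mathbb EX\|^2$.

### C. Total Communication Cost

In the convergence bound of [1, Corollary 3], the number of iterations is proportional, up to a constant factor, to $D_0+\Delta+c$. Here $c>0$ depends on the smoothness and the target accuracy. For static gradient distributions, the total cost is therefore proportional, up to constants, to $(\Delta+\Delta^*)\Phi(\Delta)$ with $\Delta^*=D_0+c$.

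The function $\Phi(\Delta)$ is nonincreasing and $\Delta\Phi(\Delta)$ is nondecreasing. Hence

$$(\Delta+\Delta^*)\Phi(\Delta)\ge\Delta^*\Phi(\Delta^*),$$

and the choice $\Delta=\Delta^*$ attains twice the right side. This operating point is optimal within a universal factor, and it depends on the distributions only through the noise variance.

## VI. Conclusion

Under the unbiasedness constraint, the sum rate of the additive quadratic CEO problem is determined up to universal constants for all distributions. One family of test channels attains it, and interaction improves it by at most a constant factor.

We have not optimized the constants, and the codes are not computationally efficient. The full rate region and the case of noise that depends on the global gradient remain open.

## Appendix A. Achievability of Theorem 1

Let $\mathcal L(s)$ be the law of $T=\pi s^2/(2g^2)$ with $g$ standard normal, and let $p(t)=\mathbb P(T\ge t)$.

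**Lemma 1.**

*(a) If $T\sim\mathcal L(s)$, then $a^2T\sim\mathcal L(as)$. If $T_k\sim\mathcal L(s_k)$ are independent, then $\sum_kT_k\sim\mathcal L(\sum_ks_k)$.*

*(b) For $t>0$, we have $p(t)\le s/\sqrt t$ and $(1/p)'(t)\le p(t)/(2s^2)$. Also, $tp(t)\to\infty$ as $t\to\infty$.*

*Proof.* Part (a) follows from the Laplace transform $\mathbb Ee^{-\theta T}=e^{-s\sqrt{\pi\theta}}$ of the Lévy law. For (b), put $u=s\sqrt{\pi/(2t)}$. Then

$$p(t)=\frac s{\sqrt t}\cdot\frac1u\int_0^ue^{-v^2/2}dv,\qquad -p'(t)=\frac{s}{2t^{3/2}}e^{-u^2/2}.$$

The first formula and Jensen's inequality give $\frac s{\sqrt t}e^{-u^2/6}\le p(t)\le\frac s{\sqrt t}$. In particular $tp(t)\to\infty$. Cubing the lower bound gives $p^3\ge-2s^2p'$, which is the claimed bound on $(1/p)'$. ∎

The next lemma builds the decoder for one worker when the server has side information $Q$.

**Lemma 2.** *Let $Y\in\mathbb R^L$ be square integrable and jointly distributed with $Q$. Let $U=(T,Y+G/\sqrt T)$, where $T\sim\mathcal L(s)$, $G$ and $(Y,Q)$ are independent. For every $\varepsilon>0$ there is a randomized function $\hat Y$ of $(U,Q)$ such that $\mathbb E[\hat Y|Y=y,Q=q]=y$ for all $(y,q)$, and*

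$$\mathbb E\|\hat Y-Y\|^2\le\frac{I(Y;U|Q)}{s^2}+\varepsilon .$$

*Proof.* Let $Z_t=Y+B(1/t)$, where $B$ is a standard Brownian motion in $\mathbb R^L$ independent of $(Y,Q,T)$. We may take $U=(T,Z_T)$. From $U$, the decoder can generate $(Z_t)_{t\le T}$ with the correct joint law by adding fresh Brownian increments.

Put $m(t)=\operatorname{mmse}(Y|Z_t,Q)$ and $m(0)=\operatorname{mmse}(Y|Q)$. The conditional form of (2) gives

$$I(Y;U|Q)=\frac12\int_0^\infty p(t)m(t)\,dt.\tag{9}$$

Fix a grid $0=t_0<t_1<\dots<t_\ell=\tau$. Let $M_0=\mathbb E[Y|Q]$, $M_j=\mathbb E[Y|Z_{t_j},Q]$ and $\xi_j=\mathbf 1\{T\ge t_j\}/p(t_j)$. Define

$$\hat Y=M_0+\sum_{j=1}^\ell\xi_j(M_j-M_{j-1})+\xi_\ell(Z_\tau-M_\ell).\tag{10}$$

This uses $Z_t$ only for $t\le T$. The error is

$$\hat Y-Y=\sum_{j=1}^\ell(\xi_j-1)(M_j-M_{j-1})+\big[(M_\ell-Y)+\xi_\ell(Z_\tau-M_\ell)\big].$$

The vectors $M_\ell-Y$ and $Z_\tau-M_\ell$ are orthogonal and sum to $B(1/\tau)$, so each has mean square at most $L/\tau$. The bracket therefore has $L^2$ norm at most $2\sqrt{L/(\tau p(\tau))}$, which tends to zero as $\tau\to\infty$.

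Each $Z_{t_{j-1}}$ is obtained from $Z_{t_j}$ by adding independent noise, so $(M_j)$ is a martingale. It is independent of $T$. The mean square of the sum over $j$ is therefore

$$
\begin{aligned}
\sum_j\Big(\frac1{p(t_j)}-1\Big)\big(m(t_{j-1})-m(t_j)\big)
&\le\sum_j\Big(\frac1{p(t_j)}-\frac1{p(t_{j-1})}\Big)m(t_{j-1})\\
&\le\frac1{2s^2}\sum_j(t_j-t_{j-1})\,p(t_{j-1})\,m(t_{j-1}).
\end{aligned}
$$

The first inequality is summation by parts with $p(0)=1$, and the second is Lemma 1(b). The last expression is a Riemann sum of a bounded monotone function. By (9), its limit under refinement is at most $I(Y;U|Q)/s^2$. A large $\tau$ and then a fine grid give the variance bound.

Finally, replace each $M_j$ in (10) by its projection onto a large ball. This changes $\hat Y$ arbitrarily little in $L^2$. Now $\hat Y$ is a bounded term plus $\xi_\ell Z_\tau$, so it is integrable for every $y$, uniformly in $q$. Averaging (10) over $T$ telescopes to $Z_\tau$, whose mean is $y$. ∎

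To pass from test channels to codes, we use the Poisson functional representation.

**Lemma 3** (Li and El Gamal [24, Theorem 1 and its proof]). *Suppose that $I=I(Y;U)<\infty$ and $P_{U|Y=y}\ll P_U$ for all $y$. There are a variable $W$ independent of $Y$, an index $\iota(y,W)\in\mathbb N$ and a function $\chi$ such that $\chi(\iota(y,W),W)\sim P_{U|Y=y}$ for every $y$. Moreover,*

$$\mathbb E\log\iota(Y,W)\le I+2,\qquad H(\iota(Y,W))\le I+\log(I+1)+4 .$$

**Lemma 4** (Exactly unbiased Berger–Tung coding). *Let $U_k$ be obtained from $Y_k$ through independent channels, each satisfying the hypotheses of Lemma 3. Let $\tilde X$ be a randomized function of $U_{\mathcal K}$ that satisfies (5) with $n=1$ and has $\mathbb E\|\tilde X-S\|^2\le\Delta$. Then $R_{\rm sum}(\Delta)\le I(Y_{\mathcal K};U_{\mathcal K})$.*

*Proof.* Apply Lemma 3 to $(Y_k^b,U_k^b)$ for a block length $b$, with independent seeds $W_k$. Write $\iota_k$ for the index and $A_k=(\iota_k,W_k)$. The seed $W_k$ is independent of $A_{<k}$, and $U_k^b$ is a function of $A_k$. Hence

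$$
\begin{aligned}
H(\iota_k|W_k,A_{<k})&=H(\iota_k|W_k)-I(A_k;A_{<k})\\
&\le bI(Y_k;U_k)-bI(U_k;U_{<k})+O(\log b)\\
&=bI(Y_k;U_k|U_{<k})+O(\log b).
\end{aligned}
$$

These bounds sum to $bI(Y_{\mathcal K};U_{\mathcal K})+O(\log b)$.

Take $n/b$ independent blocks. Each worker randomly bins its sequence of indices at a rate slightly above its conditional entropy, and the server decodes the workers in order. The error probability tends to zero as $n\to\infty$ by the Slepian–Wolf argument [25]. That argument needs only the law of large numbers for $-\log P(\iota_k|W_k,A_{<k})$, which is integrable.

Let $\tilde X^n$ be the output computed from the true indices. It satisfies (5), and under the source law its letters are i.i.d. copies of $\tilde X$. Let $\bar X^n$ be the output computed from the decoded indices with the same decoder randomness, projected onto the ball of squared radius $n(\mathbb E\|\tilde X\|^2+1)$. Then $\mathbb P(\bar X^n\ne\tilde X^n)\to0$. Since $\|\tilde X^n\|^2/n$ is uniformly integrable,

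$$e_n:=\tfrac1n\mathbb E\|\tilde X^n-\bar X^n\|^2\to0 .$$

It remains to remove the bias of $\bar X^n$. Draw a public bit $\beta$ with $\mathbb P(\beta=1)=\eta$. If $\beta=1$, the workers also send their indices in full with the Elias gamma code. For fixed $b$, this adds $O(\eta)$ to the rate. The server outputs

$$\hat X^n=\bar X^n+\frac\beta\eta\,(\tilde X^n-\bar X^n).$$

Its mean over $\beta$ is $\tilde X^n$, so (5) holds exactly. Its excess distortion is at most $\Delta+e_n/\eta$. Choose $b$ large, then $\eta$ small, then $n$ large. ∎

We now combine the lemmas. For $T\sim\mathcal L(s)$, put $\Lambda(s)=\mathbb E\,I_V(T)$.

**Lemma 5.** *If $\Lambda(s)\le s^2\Delta$, then $R_{\rm sum}(\Delta)\le s^2\Delta$.*

*Proof.* Use the channels (8), so that $T_k\sim\mathcal L(a_ks)$. They have positive densities. Their mutual informations are finite because $\mathbb E\log(1+T_k)<\infty$. Thus they satisfy the hypotheses of Lemma 3.

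Apply Lemma 2 to worker $k$ with $Q=U_{<k}$ and fresh decoder randomness, and set $\tilde X=\sum_ka_k\hat Y_k$. The error $\hat Y_k-Y_k$ has mean zero given all inputs and all randomness used for the earlier workers. Therefore $\tilde X$ satisfies (5), the errors are orthogonal, and

$$\mathbb E\|\tilde X-S\|^2\le\sum_ka_k^2\,\frac{I(Y_k;U_k|U_{<k})}{a_k^2s^2}+\varepsilon=\frac{I(Y_{\mathcal K};U_{\mathcal K})}{s^2}+\varepsilon .$$

Given the noises and the SNRs, $U_{\mathcal K}$ is equivalent to one Gaussian observation of $X$ at SNR $\sum_kT_k$. Using the independence of $X,N_1,\dots,N_K$, and then Lemma 1(a),

$$
\begin{aligned}
I(Y_{\mathcal K};U_{\mathcal K})&=I(X;U_{\mathcal K})+I(N_{\mathcal K};U_{\mathcal K}|X)\\
&\le I(X;U_{\mathcal K}|N_{\mathcal K})+\sum_kI(N_k;U_k|X)\\
&=\mathbb E\,I_X\Big(\sum_kT_k\Big)+\sum_k\mathbb E\,I_{N_k}(T_k)\\
&=\mathbb E\,I_X(T)+\sum_k\mathbb E\,I_{a_kN_k}(T)=\Lambda(s).
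\end{aligned}
$$

Since $\varepsilon$ is arbitrary, Lemma 4 completes the proof. ∎

*Proof of the upper bound in (7).* If $V$ is constant, then $\Lambda=0$, and Lemma 5 with $s\to0$ gives $R_{\rm sum}=0$. Otherwise, put $\rho(u)=\sqrt{R_V(u^2)}$ and $s^2=8\Phi(\Delta)/\Delta$.

For $v>0$, let $u(v)=\inf\{u>0:\sqrt2\rho(u)\le vu\}$. By (3), $I_V(v^2)\le v^2u^2$ for every $u>u(v)$. Hence

$$\frac{I_V(v^2)}{v^2}\le u(v)^2=\int_0^\infty2u\,\mathbf 1\{vu<\sqrt2\rho(u)\}\,du .$$

By Lemma 1(b), $\sqrt T$ is stochastically dominated by the law with density $s/v^2$ on $[s,\infty)$. Therefore

$$\Lambda(s)\le s\int_s^\infty\frac{I_V(v^2)}{v^2}\,dv\le2s\int_0^\infty\big(\sqrt2\rho(u)-su\big)_+\,du .$$

For $u\ge\sqrt\Delta$, we have $\rho(u)\le\sqrt{\Phi(\Delta)}$ and $su\ge\sqrt{8\Phi(\Delta)}$, so the integrand vanishes. Thus $\Lambda(s)\le2\sqrt2\,sJ_V(\sqrt\Delta)=s^2\Delta$. Lemma 5 gives $R_{\rm sum}(\Delta)\le8\Phi(\Delta)$. ∎

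## Appendix B. Converse of Theorem 1

The first lemma is the transport inequality of [16], started at a positive level. It builds on [15]. We include the short proof.

**Lemma 6.** *Let $A$ be square integrable, let $G$ be an independent standard Gaussian vector, and let $s>0$. There is a function $A'$ of $sA+G$, with the same law as $A$, such that*

$$\mathbb E\langle A'-A,G\rangle-\frac s2\,\mathbb E\|A'-A\|^2\ \ge\ \frac12\int_s^\infty m_A(v^2)\,dv .$$

*If $A$ is a centered Gaussian vector, the function is linear.*

*Proof.* Let $\Theta(s)$ be the supremum of the left side over all $A'$ that have the law of $A$ and are jointly distributed with $(A,G)$. Taking $A'=A$ shows that $\Theta\ge0$.

The objective equals $\mathbb E\langle A',sA+G\rangle-s\,\mathbb E\|A\|^2$. Since $sA+G$ has a density, Brenier's theorem [26] gives a maximizer $A'_s$ that is a function of $sA+G$. This function is linear in the centered Gaussian case. As $A'_s$ is an estimator of $A$, we have $\mathbb E\|A_s'-A\|^2\ge m_A(s^2)$.

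For $u<v$, using $A_v'$ as a candidate at level $u$ gives

$$\Theta(u)\ge\Theta(v)+\tfrac{v-u}2\,m_A(v^2).$$

Sum this over a partition of $[s,s']$, refine the partition, and let $s'\to\infty$. ∎

The second lemma removes the dependence on $K$. Its first assertion is the usual rectangle property, and its second is related to the decomposition of Fisher information for blackboard protocols in [27]. Write $\Pi=(C,W)$.

**Lemma 7.** *Let $A_1,\dots,A_K$ be conditionally independent given $F$, with $W$ independent of all of these. Run a protocol in which the input of worker $k$ is a function of $(F,A_k)$. Then the $A_k$ are conditionally independent given $(F,\Pi)$. If $G_k$ is a square-integrable function of $A_k$ with $\mathbb E[G_k|F]=0$, then the vectors $\mathbb E[G_k|F,\Pi]$ are pairwise orthogonal in $L^2$.*

*Proof.* Let $\mathcal F_i$ be generated by $F$, $W$ and the first $i$ bits, or the whole transcript if it is shorter. Given $\mathcal F_i$, the next writer $k$ is known and the next bit is a function of $A_k$. By induction, the conditional law of $(A_1,\dots,A_K)$ remains a product, and each bit changes only the writer's factor.

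The martingales $\mathbb E[G_k|\mathcal F_i]$ therefore start at zero, and no two of them move at the same step. Increments at different steps are orthogonal, so the martingales are pairwise orthogonal for every $i$. The protocol stops almost surely, and both assertions follow as $i\to\infty$. ∎

**Lemma 8.** *If $(R,\Delta)$ is achievable by protocols, then for every $s>0$,*

$$I_V(s^2)\le2R+s^2\Delta,\tag{11}$$

$$\int_s^\infty m_V(v^2)\,dv\le\frac{4R}s+s\Delta.\tag{12}$$

*Proof.* Both conditions are closed in $(R,\Delta)$, and $I_V$ and $m_V$ are additive over letters. Treating a block as one vector, we may assume that $n=1$, $H(C|W)\le R$ and $\mathbb E\|\hat X-S\|^2\le\Delta$.

*Proof of (11).* Let $\bar V=(V_1,\dots,V_K)$. By independence, $I(X;\bar V,\Pi)\le R$ and $I(\bar V;X,\Pi)\le R$. The estimator $\hat X-\sum_{k\ge1}V_k$ shows that $\operatorname{mmse}(X|\bar V,\Pi)\le\Delta$. By Lemma 7 with $F=X$, the vectors $V_1,\dots,V_K$ are conditionally independent given $(X,\Pi)$. Hence

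$$\operatorname{mmse}(\bar V|X,\Pi)=\operatorname{mmse}(S|X,\Pi)\le\Delta .$$

Apply (3) to $X$ and to $\bar V$, and add the two bounds.

*Proof of (12).* Take independent triples $(V_j,G_j,V_j')$, $0\le j\le K$, from Lemma 6. Run the protocol on the inputs $Y_k'=V_0'+V_k'/a_k$, which have the correct joint law. From here on, $C$, $\Pi$ and $\hat X$ refer to this run. Put

$$S=\sum_jV_j,\qquad S'=\sum_jV_j',\qquad\Gamma=\sum_jG_j,\qquad\delta=\sum_j\mathbb E\|V_j'-V_j\|^2 .$$

By (5), $\hat X-S'$ has mean zero given all the triples. In particular,

$$\mathbb E\langle\hat X-S',\Gamma\rangle=\mathbb E\langle\hat X-S',S'-S\rangle=0.\tag{13}$$

This is the only use of unbiasedness in this proof. The pairs $(V_j'-V_j,G_j)$ are independent and centered, so (13) gives

$$\mathbb E\langle\hat X-S,\Gamma\rangle=\sum_j\mathbb E\langle V_j'-V_j,G_j\rangle,\qquad\mathbb E\|\hat X-S\|^2\le\Delta+\delta .$$

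Since $\hat X-S$ is a function of $(V,\Pi)$,

$$\mathbb E\langle\hat X-S,\Gamma\rangle\le\frac s2(\Delta+\delta)+\frac1{2s}\,\mathbb E\big\|\mathbb E[\Gamma|V,\Pi]\big\|^2 .$$

Subtract $s\delta/2$ and apply Lemma 6 to each triple. This yields

$$\int_s^\infty m_V(v^2)\,dv\le s\Delta+\frac1s\,\mathbb E\big\|\mathbb E[\Gamma|V,\Pi]\big\|^2.\tag{14}$$

To bound the last term, let $F=(V,G_0,V_0')$ and define

$$r_0=I(F;C|V,W),\qquad r_1=H(C|F,W).$$

Then $r_0+r_1=H(C|V,W)\le R$. As $G_0$ is independent of $(V,W)$, inequality (4) gives $\mathbb E\|\mathbb E[G_0|V,\Pi]\|^2\le2r_0$.

Given $F$, the pairs $A_k=(G_k,V_k')$ for $k\ge1$ are independent. Also, $G_{\mathcal K}=(G_1,\dots,G_K)$ is independent of $(F,W)$. Jensen's inequality, Lemma 7 and (4) give

$$\mathbb E\Big\|\mathbb E\Big[\sum_{k\ge1}G_k\,\Big|\,V,\Pi\Big]\Big\|^2\le\sum_{k\ge1}\mathbb E\big\|\mathbb E[G_k|F,\Pi]\big\|^2\le2I(G_{\mathcal K};F,\Pi)\le2r_1 .$$

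Consequently, $\mathbb E\|\mathbb E[\Gamma|V,\Pi]\|^2\le(\sqrt{2r_0}+\sqrt{2r_1})^2\le4R$. Substituting this into (14) proves (12). ∎

*Proof of the lower bound in (7).* We adapt the comparison between the integrated MMSE and the rate-distortion integral in [15]. Assume that $V$ is not constant, and let $R>R_{\rm int}(\Delta)$. Put $h(v)=\sqrt{I_V(v^2)}$. By (2), for almost every $v>0$,

$$h'(v)=\frac{v\,m_V(v^2)}{2h(v)}\le\sqrt{m_V(v^2)/2}.$$

Whenever $m_V(v^2)\le u^2$, we have $\sqrt{R_V(u^2)}\le h(v)$. Taking the infimum of such $v\ge s$ gives, for $u>0$,

$$\sqrt{R_V(u^2)}\le h(s)+\int_s^\infty\sqrt{m_V(v^2)/2}\;\mathbf 1\{m_V(v^2)>u^2\}\,dv .$$

Integrating over $0<u<\sqrt\Delta$,

$$J_V(\sqrt\Delta)\le\sqrt{\Delta\,I_V(s^2)}+\frac1{\sqrt2}\int_s^\infty m_V(v^2)\,dv .$$

Choose $s^2=2R/\Delta$. By Lemma 8, the two terms are at most $2\sqrt{R\Delta}$ and $3\sqrt{R\Delta}$. Hence $\Phi(\Delta)\le25R$. ∎

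*Proof that $R_{\rm sum}\le48R_{\rm int}$.* Let $R>R_{\rm int}(\Delta)$. Run a protocol four times on the same input with independent seeds, and average the outputs. By (5), the errors are orthogonal, so $(4R,\Delta/4)$ is achievable. Using (2), Lemma 1(b), and Lemma 8 for this pair,

$$\Lambda(s)=\int_0^\infty v\,p(v^2)\,m_V(v^2)\,dv\le I_V(s^2)+s\int_s^\infty m_V(v^2)\,dv\le24R+\frac{s^2\Delta}2 .$$

For $s^2=48R/\Delta$, the right side equals $s^2\Delta$. Lemma 5 gives $R_{\rm sum}(\Delta)\le48R$. ∎

## Appendix C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The vector $\bar V$ consists of $K$ independent copies of $N/K$. Hence $R_{\bar V}(\delta)=KR_N(K\delta)$ and $J_{\bar V}(r)=J_N(\sqrt K\,r)$. Moreover,

$$\max\{R_X(\delta),R_{\bar V}(\delta)\}\le R_V(\delta)\le R_X(\delta/2)+R_{\bar V}(\delta/2).$$

Taking square roots and integrating gives $\max\{J_X,J_{\bar V}\}\le J_V\le\sqrt2\,(J_X+J_{\bar V})$. Thus $\Psi/2\le\Phi\le4\Psi$, and Theorem 1 applies. ∎

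*Proof of Corollary 2.* The upper bounds persist because (5) implies (6). For the lower bounds, treat a block as one vector and put $\bar N=\frac1K\sum_kN_k$.

The residuals $Y_k-S=N_k-\bar N$ are independent of $(X,\bar N)$. Hence $\mathbb E[\hat X|X,\bar N]=f(S)$ for a function $f$ that does not depend on the law of $X$. By (6), $\mathbb Ef(x+\bar N)=x$ for all $x$. Completeness of the Gaussian location family gives $f(z)=z$ almost everywhere. Since $S$ has a density,

$$\mathbb E[\hat X-S\,|\,X,\bar N]=0.\tag{15}$$

In particular, the total distortion still equals $D_0+\mathbb E\|\hat X-S\|^2$.

It remains to verify (13). There, $\hat X-S'$ is a function of $(V',W)$. We may therefore replace $\Gamma$ and $S'-S$ by their conditional means given $V'$, which are

$$\sum_j\mathbb E[G_j|V_j']\qquad\text{and}\qquad\sum_j\mathbb E[V_j'-V_j|V_j'].$$

For $k\ge1$, the triples $(V_k,G_k,V_k')$ are identically distributed, centered and jointly Gaussian by Lemma 6. In each sum, the terms with $k\ge1$ therefore apply the same linear map to $V_k'$. Both sums are thus functions of $(V_0',\sum_{k\ge1}V_k')$, and (15), applied to the run on the primed inputs, gives (13). Lemma 8 and the proof of the lower bound in (7) now apply unchanged. ∎
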